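# Exponential Acceleration of Gradient Descent by a Second Linear Layer: Multi-Output Least Squares with Large Initialization and Scheduled Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether extra layers can make gradient descent faster is a basic question about over-parameterized models. We show that one extra linear layer can reduce the number of steps exponentially. Consider least squares with at least as many outputs as inputs, bounded labels, and an input covariance with spectrum in $[1/\kappa,1]$. We construct positive scalar step sizes, shared by both layers and depending only on $\kappa$ and $\epsilon$, under which full-batch gradient descent on a two-layer linear network reaches error $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ steps. With one layer, scalar step sizes need $\Omega(\sqrt\kappa\log(1/\epsilon))$ steps in high dimension, even with momentum. Our bound is optimal up to a constant factor among data-independent schedules for linear networks of fixed depth. It assumes exact arithmetic and an orthogonal initialization whose scale is very large and depends on $\kappa$ and $\epsilon$.

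## 1 Introduction

Radhakrishnan, Belkin and Uhler (2021) asked whether a well-chosen step size can give gradient descent a higher order of convergence. For the matrix inversion loss $\frac12\|I-WX\|_F^2$, they obtained local quadratic convergence with the matrix step size $W^\top W$. They found this step size by inspecting the gradient of a two-layer linear network.

This suggests a stronger possibility: the network itself might produce the matrix step size, so that ordinary gradient descent behaves like Newton's method. In this work, we prove that it can. For full-rank regression problems with at least as many outputs as inputs, a large orthogonal initialization and a fixed schedule of scalar step sizes give error $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ steps, where $\kappa$ bounds the condition number. Up to a constant, this is the step count of Newton's method for matrix inversion. No starting point near the solution is needed. The mechanism is already visible for a single number.

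**Example (Inverting a Number with Two Weights).** Let $x\in[\kappa^{-1/2},1]$ be unknown. After $T$ predetermined gradient steps on $\frac12(1-wx)^2$, the residual has been multiplied by a polynomial of degree $T$ in $x^2$. By Chebyshev's theorem, error $\epsilon$ requires $T$ of order $\sqrt\kappa\log(1/\epsilon)$.

Now use the loss $\frac12(1-abx)^2$ and start from $a=b=M$. If $M$ is large, the label $1$ is negligible at first. Dropping it, we have $a=b$ at all times and

$$b^{(t+1)}=b^{(t)}\big(1-\gamma^{(t)}(b^{(t)}x)^2\big).$$

Take $\gamma^{(t)}=\frac{1}{3M^2}(9/4)^t$ and set $y^{(t)}=(3/2)^t\,b^{(t)}x/M$. Then

$$y^{(t+1)}=\tfrac12\,y^{(t)}\big(3-(y^{(t)})^2\big).$$

This is the Newton–Schulz iteration, which converges quadratically to $1$ after $O(\log\kappa)$ steps. Thus $(bx)^2$, the curvature of the loss in $a$, approaches a value known in advance. If $b$ could now be frozen, one step in $a$ would solve the problem. However, the two weights share a step size, and this step would send both of them to zero. Most of our construction serves to break this symmetry.

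The paper is organized as follows. Section 2 reviews earlier work. Section 3 states our main theorem, and Section 4 constructs the schedule. Section 5 gives lower bounds concerning the depth, the number of outputs and the size of the steps. Section 6 discusses what remains open. All proofs are in the appendices.

## 2 Related Work

The dynamics of linear networks, including orthogonal initialization, were analyzed by Saxe et al. (2014). Arora et al. (2018) showed that depth acts as a preconditioner and gave evidence of acceleration for $\ell_p$ losses with $p>2$. Tarmoun et al. (2021) related the speed of gradient flow to the imbalance between layers. For general least squares problems, the fastest guarantees we know for linear networks with scalar step sizes are $O(\kappa\log(1/\epsilon))$ steps (Du & Hu, 2019; Hu et al., 2020), and $O(\sqrt\kappa\log(1/\epsilon))$ steps with momentum (Wang et al., 2021). These match the rates for one layer. They use standard random initializations, which our theorem does not cover.

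Acceleration through predetermined step sizes goes back to Young (1953) and has been extended to smooth strongly convex functions (Altschuler & Parrilo, 2025). These rates are linear and depend polynomially on $\kappa$. Data-dependent scalar steps can converge doubly exponentially on quadratics, with a guaranteed exponent that decays with the dimension (Gu, 2026). Exponentially increasing schedules were studied for scale-invariant networks by Li & Arora (2020). Large steps are known to lower curvature and rebalance layers (Lewkowycz et al., 2020; Cohen et al., 2021; Wang et al., 2022). We use this effect to equalize the curvature in all directions.

The cubic iteration in our example is classical (Björck & Bowie, 1971; Higham, 2008). So is the instability of matrix iterations that rely on commutativity (Higham, 1986). Our Theorem 2 uses the familiar device of counting degrees. Theorem 3 adapts standard arguments (Greenbaum, 1979; Nemirovski & Yudin, 1983) to our setting. Related matrix-vector lower bounds for randomized methods are given by Dereziński et al. (2026) and Shamir (2026).

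## 3 Gradient Descent on a Two-Layer Network

Throughout, $\|\cdot\|$ is the spectral norm, $\kappa\ge16$ and $0<\epsilon\le1/16$. Let $X\in\mathbb R^{d\times n}$, $Y\in\mathbb R^{k\times n}$ and $\Sigma=XX^\top$. We call the data *$\kappa$-admissible* if $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\|Y\|\le1$.

The loss $\mathcal L(W)=\frac12\|Y-WX\|_F^2$ has minimizer $W^*=YX^\top\Sigma^{-1}$ and gradient $\nabla\mathcal L(W)=(W-W^*)\Sigma$. We measure error by

$$\operatorname{err}(W)=\|(W-W^*)X\|,$$

which equals $\|I-WX\|$ for matrix inversion. We write $W=AB$ with $A\in\mathbb R^{k\times d}$ and $B\in\mathbb R^{d\times d}$. Gradient descent on $\mathcal L(AB)$ is

$$\begin{aligned}
A^{(t+1)}&=A^{(t)}-\gamma^{(t)}\,\nabla\mathcal L(W^{(t)})\,{B^{(t)}}^\top,\\
B^{(t+1)}&=B^{(t)}-\gamma^{(t)}\,{A^{(t)}}^\top\nabla\mathcal L(W^{(t)}),
\end{aligned}\tag{1}$$

where $W^{(t)}=A^{(t)}B^{(t)}$. The following theorem is proved in Appendix A.

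**Theorem 1.** *There is an absolute constant $C$ with the following property. Given $\kappa$ and $\epsilon$, one can choose*

- *an integer $T\le C(\log\kappa+\log\log(1/\epsilon))$,*
- *scales $0<a,b\le\exp\big(C(\log^2\kappa+\log(1/\epsilon))\big)$, and*
- *positive step sizes $\gamma^{(t)}$, constant for $t\ge T$,*

*such that the following holds for all $k\ge d$ and all $\kappa$-admissible data. Start (1) from $A^{(0)}=aP$ and $B^{(0)}=bQ$, where $P^\top P=Q^\top Q=I$. Then the weights converge, and*

$$\operatorname{err}(W^{(T+j)})\le\epsilon^{j+1}\qquad\text{for all }j\ge0.$$

*Moreover, for all $t\ge T$,*

$$(1-\epsilon)\Sigma^{-1}\preceq\gamma^{(t)}{B^{(t)}}^\top B^{(t)}\preceq(1+\epsilon)\Sigma^{-1}.\tag{2}$$

**Intuition for the Acceleration.** Writing $A_+$ for the updated output layer, one step of (1) changes the product to

$$W-\nabla\mathcal L(W)\,\gamma B^\top B-\gamma A_+A^\top\nabla\mathcal L(W).$$

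Our schedule makes the last term negligible. What remains is one-layer gradient descent with the matrix step size $\gamma B^\top B$, which by (2) is nearly the inverse Hessian. For matrix inversion, $\Sigma^{-1}={W^*}^\top W^*$. Hence the first layer learns the step size of Radhakrishnan et al. (2021), evaluated at the solution.

**Remarks.** The schedule does not depend on the dimensions. The labels need not be fit exactly, and $W^*$ may have any rank. In contrast, step sizes that are polynomials in $W^\top W$ converge at best linearly when $W^*$ has rank less than $d$ (Radhakrishnan et al., 2021, Theorem 3). If $k<d$, Theorem 1 applies after appending zero rows to $Y$, at a higher cost per step.

The doubly logarithmic dependence on $\epsilon$ requires choosing $\epsilon$ in advance. We do not claim that a single run converges quadratically forever. Taking $\epsilon=1/16$ gives one run that reaches every accuracy $\epsilon'$ in $O(\log\kappa+\log(1/\epsilon'))$ steps.

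## 4 Constructing the Step Size Schedule

We design the schedule for $Y=0$ and later treat the labels as a perturbation. When $Y=0$, substitution into (1) shows that

$$A^{(t)}=PQ\,\alpha_t(\Sigma)\,Q^\top,\qquad B^{(t)}=Q\,\beta_t(\Sigma),\tag{3}$$

where the polynomials $\alpha_t,\beta_t$ satisfy

$$\alpha_{t+1}(s)=\alpha_t(s)\big(1-\gamma^{(t)}s\beta_t(s)^2\big),\qquad\beta_{t+1}(s)=\beta_t(s)\big(1-\gamma^{(t)}s\alpha_t(s)^2\big).$$

In the variables $(u,v)=\sqrt s\,(\alpha(s),\beta(s))$, a step of size $\eta$ is the planar map

$$G_\eta(u,v)=\big(u(1-\eta v^2),\;v(1-\eta u^2)\big).$$

The eigenvalue $s$ now appears only in the initial condition.

Since $G_{\eta/c^2}(cz)=c\,G_\eta(z)$, rescaling the plane between steps only changes the later step sizes. We therefore work with *scaled steps*, which are the maps $c\,G_\eta$ with $\eta>0$ and $c\ne0$. Our goal is to move the whole segment of initial conditions close to $(0,1)$. At this point the first layer whitens the data and the second layer vanishes.

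We pass through the intermediate point $z^*=(1-\omega,1+\omega)$, where $\omega\approx0.225$ is defined by $\big(\frac{1-\omega}{1+\omega}\big)^2=\frac25$. The first proposition (proof in Appendix B) brings the segment near $z^*$.

**Proposition 1.** *For every $r>0$ there is a constant $C_r$ with the following property. For each $\kappa\ge16$, there are $\sigma\in(0,1)$ and at most $C_r\log\kappa$ scaled steps whose composition maps*

$$S=\{x(1-\sigma,1+\sigma):\kappa^{-1/2}\le x\le1\}$$

*into the disc of radius $r$ about $z^*$. These steps have $\eta\le1$ and $1\le c\le\kappa^{C_r}$, and all intermediate images of $S$ lie in $[-3,3]^2$.*

**Intuition for the Schedule.** Starting from nearly balanced layers, an exponential warm-up makes $v+u$ almost independent of $s$, as in our example. One long step then shrinks $v+u$ far below $v-u$, and the two quantities exchange roles. The next warm-up makes $v-u$ almost constant and disturbs $v+u$ again. The key estimate is that only three quarters of the variation, on a logarithmic scale, is passed back. Repeated warm-ups therefore make both quantities nearly constant.

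The second proposition (proof in Appendix C) gives quadratic convergence to $z^*$.

**Proposition 2.** *There is a composition $\Psi$ of four scaled steps such that $\Psi(z^*)=z^*$ and $D\Psi(z^*)=0$.*

From $z^*$, the step with $\eta v^2=1$ lands on the vertical axis. We then hold the step size constant, and the second layer fits the labels.

## 5 Can Fewer Steps or Weaker Assumptions Suffice?

We first show that no fixed depth improves on Theorem 1 by more than a constant factor (proof in Appendix D).

**Theorem 2.** *Consider gradient descent on a linear network of depth $L\ge2$ and any widths. Let the initialization and the step sizes, which may differ between layers, be fixed independently of the data. If $\operatorname{err}(W^{(T)})\le\epsilon$ for all $\kappa$-admissible data, then*

$$L(2L-1)^T\ge\tfrac14\kappa^{1/4}\log(1/\epsilon).$$

We next show that the speed-up requires both a second layer and many outputs (proof in Appendix E).

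**Theorem 3.** *Let $T\ge1$. In each of the following cases, there are $\kappa$-admissible data with $\operatorname{err}(W^{(T)})\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T$.*

*(a) We have $d\ge T+1$, the matrix $W^{(0)}$ is fixed, and each $W^{(t)}-W^{(0)}$ is a linear combination of the earlier gradients $\nabla\mathcal L(W^{(i)})$. The scalar coefficients may depend on the data.*

*(b) We have $d\ge(k+1)(T+1)$, and $W^{(T)}$ is the output of a deterministic method that sees the data only through $T$ evaluations of $\nabla\mathcal L$.*

Part (a) covers one-layer gradient descent with any scalar step sizes and momentum, for any $k$. By the chain rule, part (b) covers gradient descent with a fixed schedule on any differentiable parameterization of $W$. Thus, whenever the step count in Theorem 1 beats this bound, the assumption $k\ge d$ can be relaxed by at most a factor of order $T$.

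Finally, we show that the schedule has to exceed the classical stability threshold (proof in Appendix F).

**Theorem 4.** *Let $k=d\ge2$. Fix $A^{(0)}=aI$, $B^{(0)}=bI$ and positive step sizes independently of the data. Let $\mathcal H^{(t)}$ be the Hessian of $(A,B)\mapsto\mathcal L(AB)$ at step $t$ of (1). Suppose that for all $\kappa$-admissible data, $\gamma^{(t)}\|\mathcal H^{(t)}\|\le2$ for $t<T$ and $\operatorname{err}(W^{(T)})\le1/2$. Then $T\ge\sqrt\kappa/18$.*

## 6 Discussion

We determined, up to a constant factor, how many predetermined gradient steps a two-layer linear network needs on full-rank least squares with $k\ge d$, when the initialization may be chosen freely. The answer is $\log\kappa+\log\log(1/\epsilon)$, and the network attains it by storing the inverse Hessian in its first layer.

This result describes what gradient descent can do, and we do not propose it as a practical solver. Our analysis allows perturbations that do not commute with $\Sigma$ to grow by a power of $\kappa$ at each step, which is why the initialization is so large. It would be interesting to know whether a moderate initialization allows a polylogarithmic step count. We also leave open whether a similar result holds for stochastic gradient descent, where the reduction (3) fails.

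## Appendix A. Proof of Theorem 1

We write time indices as subscripts and set $\delta=\epsilon/(100\kappa)$. All implied constants in this proof are absolute.

**The planar schedule.** The map $\Psi$ of Proposition 2 is polynomial. Hence there is $C_0\ge1$ such that $|\Psi(z)-z^*|\le C_0|z-z^*|^2$ whenever $|z-z^*|\le1$. Apply Proposition 1 with $r=1/(2C_0)$, and then apply $\Psi$ a total of $i$ times. The image of $S$ now lies within $2^{-2^i}$ of $z^*$. Append the scaled step with $\eta=(1+\omega)^{-2}$ and $c=5/(3+3\omega)$, which maps $z^*$ to $(0,1)$.

Taking $i=O(\log\log(\kappa/\delta))$, we obtain scaled steps $c_tG_{\eta_t}$ for $0\le t<T_0$, where

$$T_0=O(\log\kappa+\log\log(1/\epsilon)),$$

that map $S$ to within $\delta/(2\sqrt\kappa)$ of $(0,1)$. The $\eta_t$ and all intermediate points are $O(1)$, and both $|c_t|$ and $1/|c_t|$ are at most $\kappa^{O(1)}$. For $t\ge T_0$, set $\eta_t=c_t=1$.

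**The actual schedule.** For a number $M$ chosen below, define

$$a=M(1-\sigma),\quad b=M(1+\sigma),\quad g_t=\frac{M}{c_0\cdots c_{t-1}},\quad\mu_t=g_t^{-2},\quad\gamma^{(t)}=\eta_t\mu_t.$$

The step sizes are positive, and they are constant from time $T_0$ on. By (1), the normalized weights $A_t=A^{(t)}/g_t$ and $B_t=B^{(t)}/g_t$ satisfy

$$\begin{aligned}
A_{t+1}&=c_t\big[A_t-\eta_t(A_tB_t-\mu_tW^*)\Sigma B_t^\top\big],\\
B_{t+1}&=c_t\big[B_t-\eta_tA_t^\top(A_tB_t-\mu_tW^*)\Sigma\big].
\end{aligned}\tag{4}$$

**The labels as a perturbation.** Let $(\bar A_t,\bar B_t)$ solve (4) from the same starting point with $W^*$ replaced by $0$. These matrices have the form (3), and each eigenvalue $s$ of $\Sigma$ follows the planar schedule from the point $\sqrt s(1-\sigma,1+\sigma)\in S$. Since $s\ge1/\kappa$, both matrices have norm $O(\sqrt\kappa)$ for $t\le T_0$, and

$$\|\bar A_{T_0}\|\le\delta/2,\qquad\|\bar B_{T_0}\Sigma^{1/2}-Q\|\le\delta/2.\tag{5}$$

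Let $\Delta_t=\max(\|A_t-\bar A_t\|,\|B_t-\bar B_t\|)$. On pairs of matrices with norms at most $\varrho$, the update (4) without labels is Lipschitz with constant $|c_t|(1+3\eta_t\varrho^2)$. Since $\|W^*\Sigma\|=\|YX^\top\|\le1$, the label terms have norm at most $|c_t|\eta_t\varrho\mu_t$. Thus there is an absolute integer $C_1\ge1$ such that $K=\kappa^{C_1}$ satisfies, for $t<T_0$,

$$K^{-1}\le|c_t|\le K,\qquad\Delta_{t+1}\le K(\Delta_t+\mu_t)\ \text{ whenever }\Delta_t\le1.$$

Choose $M^2=2K^{2T_0}/\delta$. We have $\mu_t\le K^{2t}/M^2$, and so induction gives $\Delta_t\le K^{2t}/M^2\le\delta/2$ for $t\le T_0$. Writing $\mu=\mu_{T_0}$ and using (5), we obtain

$$\|A_{T_0}\|\le\delta,\qquad\|B_{T_0}\Sigma^{1/2}-Q\|\le\delta,\qquad\tfrac12\delta K^{-4T_0}\le\mu\le\delta.\tag{6}$$

Also $\log M=O(T_0\log\kappa+\log(1/\delta))=O(\log^2\kappa+\log(1/\epsilon))$, which gives the bound on $a$ and $b$.

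**Constant step size.** For $t\ge T_0$, define $H_t=B_t\Sigma^{1/2}$ and $R_t=A_tH_t-\mu W^*\Sigma^{1/2}$. Then $\operatorname{err}(W^{(t)})=\|R_t\|/\mu$, and (4) becomes

$$A_{t+1}=A_t-R_tH_t^\top,\qquad H_{t+1}=H_t-A_t^\top R_t\Sigma.$$

Consequently,

$$R_{t+1}=R_t(I-H_t^\top H_t)-A_{t+1}A_t^\top R_t\Sigma.$$

We claim that for all $t\ge T_0$,

$$\|A_t\|\le6\delta,\qquad\|H_t-Q\|\le2\delta,\qquad\|R_t\|\le3\delta(5\delta)^{t-T_0}.\tag{7}$$

For $t=T_0$ this follows from (6), because $\|W^*\Sigma^{1/2}\|\le\|Y\|\le1$. Suppose that (7) holds up to time $t$. The norms $\|R_{T_0}\|,\dots,\|R_t\|$ sum to at most $4\delta$. Hence

$$\begin{aligned}
\|A_{t+1}\|&\le\delta+4\delta(1+2\delta)\le6\delta,\\
\|H_{t+1}-Q\|&\le\delta+24\delta^2\le2\delta,\\
\|R_{t+1}\|&\le(4\delta+4\delta^2+36\delta^2)\|R_t\|\le5\delta\|R_t\|,
\end{aligned}$$

which proves (7).

The increments of $A_t$ and $H_t$ are summable, so the weights converge. We have $\gamma^{(t)}{B^{(t)}}^\top B^{(t)}=\Sigma^{-1/2}H_t^\top H_t\Sigma^{-1/2}$ and $\|H_t^\top H_t-I\|\le5\delta\le\epsilon$, which gives (2). Finally, (6) and (7) yield

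$$\operatorname{err}(W^{(t)})\le6\kappa^{4C_1T_0}\Big(\frac{\epsilon}{20\kappa}\Big)^{t-T_0}.$$

Setting $T=(4C_1+1)T_0+1$ gives $\operatorname{err}(W^{(T+j)})\le\epsilon^{j+1}$. ∎

## Appendix B. Proof of Proposition 1

In the coordinates $p=(v+u)/2$ and $q=(v-u)/2$, the map $G_\eta$ is

$$(p,q)\mapsto\big(p\,[1-\eta(p^2-q^2)],\;q\,[1+\eta(p^2-q^2)]\big).$$

It commutes with the exchange of $p$ and $q$. We first analyze one warm-up followed by one long step.

**Lemma 1.** *Let $0<\theta\le1/10$, $\Lambda\ge1$, $\ell,\ell'\ge0$ and $\sigma\ge e^{-\Lambda}$. Set $m=\lceil\log_2(2\Lambda e^{2\ell})\rceil$ and $\tau=2^m\sigma$, and suppose that*

$$100\tau^2/\theta\le\zeta\le\theta/2.\tag{8}$$

*Then $m$ applications of $\frac32G_{1/3}$, followed by $\frac1{2\tau}G_{1-\zeta}$, map every point with $p\in[e^{-\ell},1]$ and $q\in\sigma[e^{-\ell'},1]$ to a point with*

$$p\in\frac{\zeta}{2\tau}\,[e^{-\theta/2},e^{\theta/2}],\qquad q\in[e^{-\ell'-3\ell/4-\theta},\,1].$$

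*Proof.* Let $\nu(y)=y(3-y^2)/2$, which maps $(0,1]$ into itself. Let $(p_0,q_0)$ be the starting point, and set $y_0=p_0$ and $y_{t+1}=\nu(y_t)$. The identity $1-\nu(y)^2=(1-y^2)^2(4-y^2)/4$ gives

$$0\le1-y_m^2\le\exp(-2^me^{-2\ell})\le e^{-2\Lambda}\le\tau^2.\tag{9}$$

The function $\xi\mapsto\log\frac{3+\xi}{4}+\frac34\log\frac{3-\xi}{2}$ is concave on $[0,1]$. It vanishes at $1$, and it is positive at $0$ because $3^7>2^{11}$. Hence $(3+y^2)/4\ge(y/\nu(y))^{3/4}$ on $(0,1]$. The resulting product telescopes, and so

$$e^{-3\ell/4}\le\Phi_t\le1,\qquad\text{where }\ \Phi_t=\prod_{i<t}\frac{3+y_i^2}{4}.\tag{10}$$

The first $m$ steps are

$$p_{t+1}=\nu(p_t)+\tfrac12p_tq_t^2,\qquad q_{t+1}=\tfrac12q_t(3+p_t^2-q_t^2).$$

Let $\sigma_t=2^t\sigma$. By (8), $\sigma_t\le\tau\le1/100$ for $t\le m$. We show by induction that $p_t,q_t>0$ and

$$|p_t-y_t|\le2\sigma_t^2,\qquad\Big|\log\frac{q_t}{2^tq_0\Phi_t}\Big|\le2\sigma_t^2.\tag{11}$$

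This is clear for $t=0$. If it holds at time $t$, then $p_t\le1.01$, $q_t\le2\sigma_t$ and

$$|p_t^2-q_t^2-y_t^2|\le9\sigma_t^2.\tag{12}$$

In particular, both coordinates stay positive. Since $|\nu'|\le3/2$ on $[0,\sqrt2]$, we get $|p_{t+1}-y_{t+1}|\le3\sigma_t^2+3\sigma_t^2\le2\sigma_{t+1}^2$. By (12), the ratio $q_{t+1}/q_t$ differs from $(3+y_t^2)/2$ by a relative error of at most $3\sigma_t^2$. The logarithm in (11) therefore changes by at most $6\sigma_t^2=2\sigma_{t+1}^2-2\sigma_t^2$. This proves (11).

Let $w=p_m^2-q_m^2$. By (9), (11) and (12), we have $|p_m-1|\le3\tau^2$ and $|w-1|\le10\tau^2$. The last step gives

$$p=\frac{\zeta}{2\tau}\,p_m\Big(1+\frac{(1-\zeta)(1-w)}{\zeta}\Big),\qquad q=\frac{q_m}{\tau}\Big(1-\frac\zeta2+\frac{(1-\zeta)(w-1)}2\Big).$$

By (8), each of the last two factors of $p$ is within $\theta/10$ of $1$, which proves the bound on $p$. Also $\tau^2\le\zeta/1000$, so (11) shows that $q$ equals $(q_0/\sigma)\Phi_m$ times a factor in $[e^{-2\zeta},1]$. The bound on $q$ now follows from (10) and $2\zeta\le\theta$. ∎

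We now prove the proposition. Set $\theta=\min(r/13,1/10)$. Let $J$ be the least odd positive integer with $(3/4)^{J-1}\log\kappa\le\theta$, so that $J=O_\theta(\log\log\kappa)$. Let $\Lambda=\lambda\log\kappa$, where $\lambda\ge2$ is chosen below, and let $\sigma=e^{-\Lambda}$.

We apply Lemma 1 in rounds $j=0,\dots,J$, exchanging the roles of $p$ and $q$ after each round. From here on, a subscript $j$ denotes the parameters of round $j$. On $S$ we have $(p,q)=x(1,\sigma)$, so we begin with $\sigma_0=\sigma$ and $\ell_0=\ell_0'=\frac12\log\kappa$. We use $\zeta_j=100\tau_j^2/\theta$ for $j<J$, and $\zeta_J=2\omega\tau_J$. For $j<J$, the conclusion of the lemma provides the hypotheses of the next round with

$$\ell_{j+1}=\ell_j'+\tfrac34\ell_j+\theta,\qquad\ell_{j+1}'=\theta,\qquad\sigma_{j+1}=50e^{\theta/2}\tau_j/\theta.$$

By induction, $\ell_j\le(3/4)^{j-1}\log\kappa+8\theta$ for $j\ge1$. The sequences $\sigma_j$ and $\tau_j$ increase, so $\sigma_j\ge e^{-\Lambda}$ in every round. Condition (8) holds in every round provided that $\tau_J\le\theta^2/100$.

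To check this last inequality, note that $m_j\le2+\log_2\Lambda+3\ell_j$. The total number of steps is therefore

$$T_1=\sum_{j=0}^J(m_j+1)=O_\theta(\log\kappa+J\log\Lambda)=O_\theta(\log\lambda\cdot\log\kappa).$$

It follows that

$$\log\tau_J\le-\Lambda+T_1\log2+J\log(53/\theta)\le-\big(\lambda-O_\theta(\log\lambda)\big)\log\kappa.$$

A sufficiently large $\lambda$, depending only on $\theta$, gives $\tau_J\le\theta^2/100$ and $T_1=O_\theta(\log\kappa)$.

The number of rounds is even. Hence the last round ends with $p\in[e^{-9\theta},1]$ and $q\in\omega[e^{-\theta/2},e^{\theta/2}]$. Since $z^*$ has coordinates $(p,q)=(1,\omega)$, the final point $(u,v)$ is within $13\theta\le r$ of $z^*$. All steps have $\eta\le1$, and their scale factors are $3/2$ or $1/(2\tau_j)\in[1,\kappa^\lambda]$. Throughout, $p$ and $q$ lie in $(0,1.01]$, so $|u|,|v|\le3$. ∎

## Appendix C. Proof of Proposition 2

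For a step of size $\eta$ at $(u,v)$, write $U=\eta u^2$ and $V=\eta v^2$. The step multiplies the *ratio* $u^2/v^2$ by $\big(\frac{1-V}{1-U}\big)^2$. In the coordinates $(\log|u|,\log|v|)$, its Jacobian is

$$\begin{pmatrix}1&-\frac{2V}{1-V}\\[2pt]-\frac{2U}{1-U}&1\end{pmatrix}.$$

For $\beta>0$, let $h(\beta)=\beta(1+2\beta)/(2+\beta)$. If the ratio equals $h(\beta)$, we can choose $\eta>0$ so that $U=\beta/(2+\beta)$ and $V=1/(1+2\beta)$. The Jacobian is then

$$\begin{pmatrix}1&-1/\beta\\-\beta&1\end{pmatrix}.$$

Its range is spanned by $(1,-\beta)$, and its kernel by $(1,\beta)$. We call this the *singular step* with parameter $\beta$.

*First step.* The ratio at $z^*$ is $2/5=h(1/2)$. Take the singular step with parameter $1/2$. The new ratio is $5/32$, and the range of the Jacobian is spanned by $(2,-1)$.

*Second step.* Take $V\in(1,32/5)$, so that $U=5V/32<1$. As $V$ crosses this interval, $\xi=(V-1)/(1-U)$ increases from $0$ to $\infty$. The new ratio is $5\xi^2/32$. The Jacobian maps $(2,-1)$ to

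$$\Big(\frac2{1-V},\,-\frac{1+3U}{1-U}\Big),$$

which is a multiple of $(1,\beta)$ with $\beta=\xi(1+3U)/2\in[\xi/2,2\xi]$.

At $\xi=3$, we have $h(\beta)\ge\beta\ge3/2>5\xi^2/32$. At $\xi=26$, we have $h(\beta)\le2\beta\le4\xi<5\xi^2/32$. By continuity, we can choose $V$ so that $\xi\in(3,26)$ and the new ratio equals $h(\beta)$.

*Third step.* Take the singular step with this parameter $\beta$. Its Jacobian annihilates $(1,\beta)$, so the composition of the three steps has zero derivative at $z^*$. Since $\beta>1$, this step has $V<U<1$, and the resulting ratio $\varrho$ exceeds $1$.

*Fourth step.* Take $U\in(1,\varrho)$, so that $V=U/\varrho<1$. As $U$ crosses this interval, the new ratio decreases continuously from $\infty$ to $0$. Choose $U$ so that it equals $2/5$.

No coordinate vanishes along this orbit, so the logarithmic coordinates are valid. The only sign changes are that of $u$ in the second step and that of $v$ in the fourth. The final point is thus a negative multiple of $z^*$, and we choose the scale factor of the fourth step to return it to $z^*$. ∎

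## Appendix D. Proof of Theorem 2

We use the following classical property of Chebyshev polynomials.

**Lemma 2.** *Let $\chi>1$, $m\ge1$ and $\rho=\frac{\sqrt\chi-1}{\sqrt\chi+1}$. There are distinct points $s_0,\dots,s_m\in[1/\chi,1]$ and positive weights $\pi_i$ with sum $1$ such that every polynomial $f$ with $\deg f\le m$ and $f(0)=1$ satisfies*

$$\sum_i\pi_if(s_i)^2\ge\rho^{2m}.$$

*Proof.* Transplant the Chebyshev polynomial of degree $m$ to $[1/\chi,1]$. Let $s_i$ be the points where it equals $\pm1$, and let $l_i$ be the Lagrange basis polynomials for these points. Both its values at the $s_i$ and the numbers $l_i(0)$ alternate in sign. Hence $Z=\sum_i|l_i(0)|$ equals its absolute value at $0$, which is $\frac12(\rho^m+\rho^{-m})\le\rho^{-m}$. With $\pi_i=|l_i(0)|/Z$, the Cauchy–Schwarz inequality gives

$$1=\sum_il_i(0)f(s_i)\le Z\Big(\sum_i\pi_if(s_i)^2\Big)^{1/2}.\qquad∎$$

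To prove the theorem, take $X=\operatorname{diag}(x,1,\dots,1)$ and $Y=e_1e_1^\top$. These data are admissible for $x\in[\kappa^{-1/2},1]$. The gradient with respect to each layer has degree at most $2L-1$ in the weights and at most $2$ in $x$. Thus the weights at time $t$ are polynomials in $x$ of degree at most $D_t$, where $D_0=0$ and $D_{t+1}=(2L-1)D_t+2$. Since $L\ge2$, we have $D_t+1\le(2L-1)^t$.

The polynomial $f(x)=1-xW_{11}^{(T)}$ therefore has degree at most $m=L(2L-1)^T$. It satisfies $f(0)=1$ and $|f|\le\epsilon$ on $[\kappa^{-1/2},1]$. Lemma 2 with $\chi=\sqrt\kappa$ gives

$$\log\frac1\epsilon\le m\log\frac{\kappa^{1/4}+1}{\kappa^{1/4}-1}\le\frac{4m}{\kappa^{1/4}},$$

where the last inequality uses $\kappa\ge16$. ∎

## Appendix E. Proof of Theorem 3

Let $s_i$, $\pi_i$ and $\rho$ be given by Lemma 2 with $\chi=\kappa$ and $m=T$.

(a) Take $X=\operatorname{diag}(\sqrt{s_0},\dots,\sqrt{s_T},1,\dots,1)$. Let the first row of $Y$ begin with $\pm\sqrt{\pi_0},\dots,\pm\sqrt{\pi_T}$, and let all other entries be zero. Choose the signs so that the corresponding entries of $W^{(0)}X-Y$ have absolute value at least $\sqrt{\pi_i}$.

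By induction, $W^{(T)}-W^*=(W^{(0)}-W^*)f(\Sigma)$ for a polynomial $f$ with $\deg f\le T$ and $f(0)=1$. The first row of $W^{(T)}X-Y$ therefore has squared norm at least $\sum_i\pi_if(s_i)^2\ge\rho^{2T}$.

(b) Let $D=\operatorname{diag}(s_0,\dots,s_T)$, and let $c$ be the vector with entries $\sqrt{\pi_is_i}$. The vectors $D^jc$ for $0\le j\le T$ are linearly independent. Orthonormalizing them in order gives an orthogonal matrix $O$ for which $J=O^\top DO$ is tridiagonal.

For a matrix $U$ with orthonormal columns $u_0,\dots,u_T\in\mathbb R^d$, define

$$\Sigma=I+U(J-I)U^\top,\qquad X=\Sigma^{1/2},\qquad Y=|c|\,e_1u_0^\top\Sigma^{-1/2}.$$

These data are admissible, since $\|Y\|^2=c^\top D^{-1}c=1$.

Let $W^{(0)},\dots,W^{(T-1)}$ be the queries of the method, and let $W^{(T)}$ be its output. Once $W^{(t)}$ is known, choose $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to all rows of $W^{(0)},\dots,W^{(t)}$. The assumption on $d$ makes this possible. Then $W^{(t)}u_j=0$ for all $j\ge t$. Since $J$ is tridiagonal, the answer

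$$\nabla\mathcal L(W^{(t)})=W^{(t)}+W^{(t)}U(J-I)U^\top-|c|\,e_1u_0^\top$$

involves only $u_0,\dots,u_t$. The construction is therefore consistent.

Let $w$ and $w^*$ be the first rows of $W^{(T)}$ and $W^*$, written as columns. As $u_T^\top w=0$, we have $OU^\top w=g(D)c$ for a polynomial $g$ of degree less than $T$. Also $OU^\top w^*=D^{-1}c$. Hence

$$\operatorname{err}(W^{(T)})^2\ge|J^{1/2}U^\top(w-w^*)|^2=\sum_i\pi_i\big(1-s_ig(s_i)\big)^2\ge\rho^{2T}.\qquad∎$$

## Appendix F. Proof of Theorem 4

Take $X=\operatorname{diag}(x,1,\dots,1)$ and $Y=ye_1e_1^\top$, with $x\in[\kappa^{-1/2},1]$ and $|y|\le1$. The weights stay diagonal. Let $a_t,b_t$ be their first diagonal entries, and write $\gamma_t=\gamma^{(t)}$, $r_t=a_tb_tx-y$ and $h_t=\gamma_txr_t$. Then

$$a_{t+1}=a_t-h_tb_t,\qquad b_{t+1}=b_t-h_ta_t,\qquad\operatorname{err}(W^{(t)})\ge|r_t|.$$

One of the choices $y=\pm1$ gives $|r_0|\ge1$, so $T\ge1$. Suppose for contradiction that $T<\sqrt\kappa/18$.

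The entries of the Hessian indexed by $(B_{12},B_{12})$, $(A_{11},A_{11})$ and $(A_{11},B_{11})$ give, for $t<T$,

$$\gamma_ta_t^2\le2,\qquad\gamma_tx^2b_t^2\le2,\qquad\gamma_t|2x^2a_tb_t-xy|\le2.\tag{13}$$

We apply these bounds to three instances, all of which use the same step sizes.

First take $x=y=1$. Then (13) gives $\gamma_t\le2+\gamma_t(a_t^2+b_t^2)\le6$.

Next take $y=0$ and $x^2=1/(4T)\ge1/\kappa$. Each step multiplies $b_t$ by $1-\gamma_tx^2a_t^2\ge1-1/(2T)$. Hence $|b_t|\ge|b|/2$, and (13) gives $\gamma_tb^2\le32T$.

Finally take $x=\kappa^{-1/2}$, and choose $y=\pm1$ so that $|r_0|\ge1$. By (13),

$$|b_{t+1}|\le|b_t|+\gamma_tx|a_t|\le|b_t|+\sqrt{12/\kappa}.$$

Therefore $\gamma_tb_t^2\le64T+144T^2/\kappa\le100T$, and $g_t=\gamma_tx^2(a_t^2+b_t^2)$ is at most $102T/\kappa$. It follows that $|h_t|\le g_t/2+6/\sqrt\kappa\le1$. The residual satisfies

$$r_{t+1}=r_t\big(1-g_t+\gamma_tx^2a_tb_th_t\big),$$

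and the factor in parentheses is at least $1-\frac32g_t\ge1-153T/\kappa$. Thus $|r_T|\ge1-153T^2/\kappa>1/2$, a contradiction. ∎
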